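\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\ep{\varepsilon}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\D{\mathbb D}
\def\Hm{\mathcal H}
\def\rank{\operatorname{rank}}
\def\dist{\operatorname{dist}}
\def\done{\hfill$\Box$\medskip}

\title{\bf When the state space of a Lipschitz jump diffusion must be made of manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-homogeneous It\^o equations in $\R^m$ with Lipschitz, possibly degenerate coefficients and jumps of finite intensity. If the solution is strong Feller on a closed viable set, then that set is the closure of a $C^1$ submanifold, whose components may differ in dimension, and the transition probabilities have densities on this submanifold. Now drop the strong Feller property, and assume that the jumps are absent, or are bi-Lipschitz with discrete or regularly distributed marks. Then the least Hausdorff dimension of a viable set is an integer, and every irreducible invariant law has a density on countably many $C^1$ submanifolds of one dimension. For diffusions converging in total variation, this dimension is the eventual rank of the Malliavin matrix. The proofs rest on a rank theorem for Wiener functionals with one derivative.

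\medskip
\noindent\textit{Keywords: Viability property; Strong Feller property; Invariant measure; Rectifiability; Malliavin matrix.}
\end{abstract}

\section*{\large\bf 1. Introduction}

Stochastic viability theory decides whether the solution of an SDE stays in a prescribed set. Aubin and Da Prato [2] used stochastic tangent sets, and Buckdahn, Peng, Quincampoix and Rainer [5] used the distance function. Zhu [23] derived tangency conditions for a jump diffusion on a closed submanifold of $\R^m$. Filipovi\'c, Tappe and Teichmann [8] treated manifolds with boundary, and Abi Jaber and Tappe [1] treated closed sets in infinite dimension. In all this work the set is given in advance.

We ask the question converse to that of [23]. Does a degenerate equation have to live on a manifold, or can its natural state space be a fractal? For smooth coefficients, manifolds are supplied by the orbit theorem of Sussmann [21] and the support theorem of Stroock and Varadhan [20]. Densities and invariant measures are then studied through Lie brackets, as in Ichihara and Kunita [9] and Kliemann [11]. Montanari and Morbidelli [15] integrate Lipschitz vector fields under an involutivity condition. Under It\^o's conditions alone there are no iterated brackets, and the Stratonovich drift is not a Lipschitz field. The main tool that remains is the criterion of Bouleau and Hirsch [4] (see also [6]): an invertible Malliavin matrix gives a density. It says nothing about where a degenerate solution lives. Its converse holds for finite sums of Wiener chaoses [16], but not in general.

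We answer the question for time-homogeneous Lipschitz coefficients and finite jump intensity, in the two usual settings of ergodic theory. Theorem 3.1 shows that a closed viable set on which the process is strong Feller is the closure of a $C^1$ submanifold. Nothing is assumed about the geometry or topology of the set. Theorem 4.2 needs no strong Feller property, but it needs condition (A2) below on the jumps. It shows that the smallest viable sets have integer dimension, and that irreducible invariant laws are rectifiable. Theorem 4.4 is a converse of the Bouleau--Hirsch criterion for diffusions that converge in total variation.

The common tool is Theorem 2.2. Its proof combines the homotopy formula for currents [7] with the Gaussian rotation used by Pisier [18]. Related facts about Lipschitz maps of rank one are Kaufman's example [10] and the factorization through trees of Wenger and Young [22]. Theorem 3.1 may be compared with the theorem of Repov\v s, Skopenkov and \v S\v cepin [19] that $C^1$-homogeneous compact sets are submanifolds.

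\vspace{4mm}
Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson measure on $(0,\infty)\times E$ with intensity $dt\,n(de)$, where $E$ is a Borel subset of a Euclidean space and $n(E)<\infty$. Write $\tilde N$ for the compensated measure, and consider
\[
X_t(x)=x+\int_0^t b(X_s)ds+\int_0^t\sigma(X_s)dW_s+\int_0^t\!\!\int_E\gamma(X_{s-},e)\tilde N(ds\,de).\tag{1.1}
\]
Our standing assumption is that of [23], for coefficients independent of time.

\medskip
(A1) The maps $b$ and $\sigma$ are Lipschitz, $\gamma$ is Borel, and for some $\rho\in L^2(n)$,
\[
|\gamma(x,e)-\gamma(x',e)|\le\rho(e)|x-x'|,\qquad|\gamma(x,e)|\le\rho(e)(1+|x|).
\]

The next condition is not used in Sections 2 and 3. Put $J_e(x)=x+\gamma(x,e)$.

\medskip
(A2) The set $E$ is a countable disjoint union of sets $E_i$. Each $E_i$ is either a point of positive mass, or an open cube in an affine subspace on which $n$ is equivalent to Lebesgue measure. There are constants $C_i$ such that, for $e,e'\in E_i$,
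\begin{gather*}
C_i^{-1}|x-x'|\le|J_e(x)-J_e(x')|\le C_i|x-x'|,\\
|J_e(x)-J_{e'}(x)|\le C_i(1+|x|)|e-e'|.
\end{gather*}
Equations without jumps satisfy (A2), with $E$ a point and $\gamma=0$.

\medskip
Let $P_t$ be the transition kernel of $X$, and let
\[
U(x,\cdot)=\int_0^\infty e^{-t}P_t(x,\cdot)\,dt
\]
be its occupation kernel. Thus $U(x,Z)=1$ means that the solution started at $x$ spends almost all its time in $Z$. We write $\Hm^k$ for Hausdorff measure.

\medskip
{\bf Definition 1.1.} A nonempty Borel set $K$ is \emph{viable} if, for each $x\in K$, almost surely $X_t(x)\in K$ for all $t\ge0$. The process is \emph{strong Feller on $K$} if $P_tf$ is continuous on $K$ for all $t>0$ and all bounded Borel $f$. An invariant probability $\mu$ with $\mu(K)=1$ is \emph{irreducible on $K$} if $\mu\ll U(x,\cdot)$ for every $x\in K$.

\medskip
{\bf Definition 1.2.} A set is \emph{$k$-rectifiable} if it is a countable union of $k$-dimensional embedded $C^1$ submanifolds of $\R^m$. No exceptional null set is allowed.

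\medskip
Between jumps, $X$ follows the diffusion
\[
dY=b_0(Y)dt+\sigma(Y)dW,\qquad b_0=b-\int_E\gamma(\cdot,e)n(de),
\]
whose kernel we denote by $Q_t$. Let $D$ be the Malliavin derivative and $\D^{1,p}$ the usual Sobolev space. The rank of $DF$ is the rank of the Malliavin matrix of $F$. We recall some standard facts (see [12, \S4.5] and [17, \S\S2.1--2.2]).

\medskip
{\bf Lemma 1.3.} Under (A1), $Y_t(x)$ has a version continuous in $(t,x)$. For $t\le T$, $x\ne x'$ and every real $p$, positive or negative,
\begin{gather*}
\E|Y_t(x)-Y_t(x')|^p\le C_{p,T}|x-x'|^p,\tag{1.2}\\
\E|Y_t(x)-Y_t(x')-(x-x')|^2\le C_T\,t\,|x-x'|^2.\tag{1.3}
\end{gather*}
Moreover $Y_t(x)$ and $\sup_{s\le t}|Y_s(x)-x|$ belong to $\D^{1,p}$ for all $p<\infty$.

\medskip
Section 2 proves the rank theorem. Sections 3 and 4 apply it to (1.1). Section 5 treats the sphere and gives examples showing why the hypotheses are there.

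\section*{\large\bf 2. Wiener functionals of bounded rank}

After choosing an orthonormal basis of the Cameron--Martin space, we work on $\R^{\mathbb N}$ with the standard Gaussian measure. Select $k$ coordinates and write $\omega=(u,\eta)$ with $u\in\R^k$. If $F\in\D^{1,p}$, then for almost every $\eta$ the slice $f_\eta=F(\cdot,\eta)$ lies in $W^{1,p}_{\rm loc}(\R^k)$ and has gradient $D_uF$.

For $p>k$ we always take the continuous version of a slice. It is differentiable almost everywhere. Outside a set of arbitrarily small measure, it agrees together with its derivative with a $C^1$ map. If its values lie in $\R^k$, it maps null sets to null sets and satisfies the area formula [13].

Call a point $y$ of a set $K$ \emph{$k$-thick} if there is a continuous map $f:\R^k\to K$ with $f(0)=y$ that has an injective derivative at $0$.

\medskip
{\bf Lemma 2.1.} Let $F\in\D^{1,p}(\R^m)$ with $p>\max(k,1)$.

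(i) If $A$ is Borel and $\Hm^k(A)=0$, then $F\notin A$ a.s.\ on $\{\rank DF\ge k\}$.

(ii) If $F$ takes values in a closed set $K$, then $F$ is a $k$-thick point of $K$ a.s.\ on $\{\rank DF\ge k\}$.

\medskip
{\bf Proof:} The case $k=0$ is trivial. Otherwise the event is a countable union, over choices of $k$ coordinates, of events on which $D_uF$ is injective. A $C^1$ immersion of an open subset of $\R^k$ pulls $\Hm^k$-null sets back to null sets. This gives (i) on almost every slice, as in [4]. Almost every slice maps into $K$, by continuity, and is differentiable almost everywhere. This gives (ii). \done

Lemma 2.1 bounds the dimension of the law from below. The following theorem gives the matching upper bound. The functional $\Lambda$ serves to localize it, and may be taken equal to $1$.

\medskip
{\bf Theorem 2.2.} Let $0\le k\le m$, $p>k+1$, $F\in\D^{1,p}(\R^m)$ and $\Lambda\in\D^{1,p}(\R)$. Suppose that $\rank DF\le k$ a.s.\ on $\{\Lambda>0\}$. Then there is a deterministic $k$-rectifiable set $Z$ such that
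\[
F\in Z\quad\mbox{a.s.\ on }A_0:=\{\Lambda>0,\ \rank DF=k\}.
\]

{\bf Proof:} Countable unions of $k$-rectifiable sets are $k$-rectifiable, so some $Z$ maximizes $P(A_0\cap\{F\in Z\})$. It is therefore enough to prove the following claim:
\[
\begin{array}{c}
\mbox{if $A\subset A_0$ and $P(A)>0$, then}\\
\mbox{$P(A\cap\{F\in Z\})>0$ for some $k$-rectifiable $Z$.}
\end{array}\tag{2.1}
\]
Suppose first that $k\ge1$. After shrinking $A$, we can select $k$ coordinates $u$ such that $D_uF$ is injective on $A$. Write $A_\eta$ for the sections of $A$, and $|\cdot|$ for Lebesgue measure on $\R^k$.

\medskip
(a) \emph{Points at which a slice is one-to-one.} For a closed ball $B\subset\R^k$ and $\delta>0$, put
\begin{align*}
O_\eta&=\{y\in\R^m:\ \dist(y,f_\eta(\partial B))>\delta\},\\
I_\eta&=\{u\in A_\eta\cap B:\ f_\eta(u)\in O_\eta,\ \ B\cap f_\eta^{-1}(f_\eta(u))=\{u\}\}.
\end{align*}
These conditions are measurable in $(u,\eta)$. We show that $B$ and $\delta$ can be chosen so that
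\[
\Gamma=\{\eta:\ |I_\eta|>0,\ \ \Lambda(\cdot,\eta)>\delta\mbox{ on }B\}
\]
has positive probability.

Fix a typical $\eta$ with $|A_\eta|>0$, and write $f=f_\eta$. Choose a density point $u_0\in A_\eta$ at which $f$ has an injective derivative, and which is a Lebesgue point of all $k\times k$ minors of $Df$. Choose a linear map $\pi:\R^m\to\R^k$ with $\pi Df(u_0)={\rm Id}$, and put $g=\pi f$. Let $B$ run through rational balls with radius $r\to0$ and centre at distance $o(r)$ from $u_0$. Brouwer's theorem gives $|g(B)|\ge(1-o(1))|B|$. The area formula gives
\begin{gather*}
\int_{\R^k}\#\big(B\cap g^{-1}(y)\big)\,dy=\int_B|\det Dg|=(1+o(1))|B|,\\
|g(B\setminus A_\eta)|=o(|B|),\qquad|g(\partial B)|=0 .
\end{gather*}
Hence, for small $r$, the points $y$ in a set of positive measure have exactly one preimage in $B$, and that preimage lies in $A_\eta\setminus\partial B$. These preimages form a set of positive measure, because $g$ maps null sets to null sets. Each such preimage $u$ satisfies $B\cap f^{-1}(f(u))=\{u\}$, and in particular $f(u)\notin f(\partial B)$. Also $\Lambda(\cdot,\eta)$ is continuous and positive at $u_0$. So $\eta\in\Gamma$ for some rational $B$ and $\delta$. There are countably many such pairs, and we fix one with $P(\Gamma)>0$.

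\medskip
(b) \emph{A short homotopy between two slices.} Let $\tilde\eta$ be an independent copy of $\eta$. Given angles $a_i\in(0,\pi/2]$, define for $\theta\in[0,1]$
\[
\eta_i(\theta)=\eta_i\cos a_i\theta+\tilde\eta_i\sin a_i\theta,\qquad
\zeta_i(\theta)=-\eta_i\sin a_i\theta+\tilde\eta_i\cos a_i\theta .
\]
For each $\theta$, the sequences $\eta(\theta)$ and $\zeta(\theta)$ are independent and standard Gaussian. For a smooth cylindrical functional $\Phi$, put $\bar\Phi(\theta,u)=\Phi(u,\eta(\theta))$. Then
\[
\partial_\theta\bar\Phi(\theta,u)=\sum_i a_i\,\zeta_i(\theta)\,\partial_{\eta_i}\Phi(u,\eta(\theta)).\tag{2.2}
\]
Integrate first in $\zeta(\theta)$, and use that the Gaussian density is bounded below on $B$. With Morrey's inequality in dimension $k+1<p$, this yields
\[
\E\sup_{[0,1]\times B}|\bar\Phi|^p\le C\,\E\|\bar\Phi\|^p_{W^{1,p}((0,1)\times B)}\le C'\|\Phi\|^p_{\D^{1,p}}.\tag{2.3}
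\]
The constants do not depend on the angles. By density, (2.2) and (2.3) extend to all $\Phi\in\D^{1,p}$, with the series converging in $L^p$. Along a subsequence, the approximations converge almost surely in $W^{1,p}$, both on the cylinder and on its two ends. In particular the ends of $\bar\Phi$ are the slices at $\eta(0)=\eta$ and at $\eta(1)$.

Take $\Phi=(F,\Lambda)$. Approximate it in $\D^{1,p}$ by a smooth functional $\Phi'$ with bounded derivatives that depends only on $u,\eta_1,\dots,\eta_l$. Set $a_i=a$ for $i\le l$, and $a_i=\pi/2$ for $i>l$. By (2.3), $\bar\Phi-\bar\Phi'$ is uniformly small with high probability, whatever $a$ is. The oscillation of $\bar\Phi'$ in $\theta$ tends to zero as $a\to0$. Choosing first $\Phi'$ and then $a>0$, we find that the event
\[
\Omega^*=\Big\{\eta\in\Gamma,\ \ \sup_{[0,1]\times B}|\bar\Phi(\theta,u)-\bar\Phi(0,u)|<\delta\Big\}
\]
has positive probability.

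On $\Omega^*$ we have $\bar\Lambda>0$ on the whole cylinder. By (2.2), all $k+1$ partial derivatives of $\bar F$ lie in the range of $DF(u,\eta(\theta))$. So, almost surely on $\Omega^*$, the derivative of $\bar F$ has rank at most $k$ almost everywhere.

Let $\alpha$ be a smooth $k$-form with compact support in $O_\eta$. Then $\bar F^*d\alpha=0$, and $\bar F([0,1]\times\partial B)$ misses the support of $\alpha$. Apply Stokes' theorem to the smooth approximations and pass to the limit, which is allowed since $p>k+1$. We obtain
\[
\int_Bf_{\eta}^*\alpha=\int_Bf_{\eta(1)}^*\alpha .
\]
Let $S_\eta$ be the image under $f_\eta$ of the vector measure $\partial_1f_\eta\wedge\dots\wedge\partial_kf_\eta\,du$ on $B$. We have shown that, almost surely on $\Omega^*$,
\[
S_\eta=S_{\eta(1)}\quad\mbox{as measures on }O_\eta .\tag{2.4}
\]

(c) \emph{Freezing one slice.} The joint law of $(\eta,\eta(1))$ is absolutely continuous with respect to the product of its marginals. Indeed, the first $l$ pairs of coordinates are nondegenerate Gaussian vectors, and the remaining pairs have independent entries. By (2.4) and Fubini's theorem, there are a fixed $\hat\eta$ with $f_{\hat\eta}\in W^{1,p}(B)$, and a set $\Gamma'\subset\Gamma$ of positive probability, such that $S_\eta=S_{\hat\eta}$ on $O_\eta$ for all $\eta\in\Gamma'$.

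The map $f_{\hat\eta}$ agrees with $C^1$ maps outside sets of arbitrarily small measure. Hence $S_{\hat\eta}$ is concentrated on a $k$-rectifiable set $Z$. Let $\eta\in\Gamma'$, and let $I$ be a compact subset of $I_\eta\setminus f_\eta^{-1}(Z)$. Since $B\cap f_\eta^{-1}(f_\eta(I))=I$,
\[
\int_I\partial_1f_\eta\wedge\dots\wedge\partial_kf_\eta\,du=S_\eta(f_\eta(I))=S_{\hat\eta}(f_\eta(I))=0 .
\]
This holds for every such $I$, and the integrand does not vanish on $A_\eta$. So $I_\eta\setminus f_\eta^{-1}(Z)$ is null. As $|I_\eta|>0$ for $\eta\in\Gamma'$, (2.1) follows.

Finally let $k=0$. Then $\omega=\eta$, and we take $\Gamma=A\cap\{\Lambda>\delta\}$ with $\delta$ small. Part (b) gives $\partial_\theta\bar F=0$ on $\Omega^*$, so $F(\eta)=F(\eta(1))$ there. As in (c), $F$ equals a constant $F(\hat\eta)$ on a subset of $A$ of positive probability. \done

We shall also use that the rank cannot decrease along the flow.

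\medskip
{\bf Lemma 2.3.} Let $\omega$ and $\omega'$ be independent Gaussian noises. Let $G(x,\omega')$ be a measurable random map of $\R^m$ with
\[
\E|G(x)-G(x')|^{-m}\le C|x-x'|^{-m}.
\]
If $F(\omega)$ and $G(F(\omega),\omega')$ belong to $\D^{1,2}$, then $\rank D(G(F))\ge\rank DF$ a.s.

\medskip
{\bf Proof:} Select $k$ coordinates $u$ of $\omega$, where $1\le k\le m$. Put $L=D_uF$ and $L'=D_u(G(F))$. For a unit vector $v\in\R^k$, the difference quotients in direction $v$ converge in probability to $Lv$ and $L'v$. Fatou's lemma along a subsequence gives
\[
\E\big[\,|L'v|^{-m}\,\big|\,\omega\big]\le C|Lv|^{-m}.
\]
So $\int_{S^{k-1}}|L'v|^{-m}dv<\infty$ a.s.\ on the event that $L$ is injective. If $L'v_0=0$ for a unit vector $v_0$, then $|L'v|\le\|L'\|\,|v-v_0|$ and this integral diverges. Hence $L'$ is injective a.s.\ where $L$ is. \done

\section*{\large\bf 3. Viable sets with the strong Feller property}

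Let $K$ be closed. Its \emph{paratingent cone} $T_xK$ at $x\in K$ consists of all limits of $c_l(y_l-z_l)$, where $c_l\in\R$ and $y_l,z_l\in K$ tend to $x$. A diagonal argument shows that $\{(x,v):v\in T_xK\}$ is closed. Let $K^\circ$ be the set of points of $K$ near which $K$ is an embedded $C^1$ submanifold of some dimension. It is open in $K$.

\medskip
{\bf Theorem 3.1.} Assume (A1). Let $K$ be a closed viable set on which the solution of (1.1) is strong Feller. Then:

(i) $T_xK$ is a linear subspace for every $x\in K$;

(ii) the $C^1$ submanifold $K^\circ$ is dense in $K$;

(iii) for all $x\in K$ and $t>0$, the law $P_t(x,\cdot)$ is concentrated on $K^\circ$ and has a density with respect to the Riemannian volume of $K^\circ$.

\medskip
{\bf Proof:} (a) \emph{Removing the jumps.} We have $P_t\ge e^{-n(E)t}Q_t$, so $K$ is viable for $Y$. The same inequality gives, for bounded Borel $f$ and $0<s<t$,
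\[
|Q_tf-P_sQ_{t-s}f|\le2n(E)\,s\,\|f\|_\infty .
\]
Thus $Q_tf$ is a uniform limit of continuous functions on $K$. Writing $Q_tf=Q_{t-s}(Q_sf)$, we conclude that
\[
(t,x)\mapsto Q_tf(x)\quad\mbox{is continuous on }(0,\infty)\times K.\tag{3.1}
\]
Almost surely there is no jump at time $t$. Conditioning on the last jump before $t$ shows that it suffices to prove (iii) for $Q_t$.

\medskip
(b) \emph{The local rank.} Fix $x\in K$ and write $Y_t=Y_t(x)$. For $r>0$, let $k(x,r)$ be the largest $j$ such that, for some $t\in(0,r]$,
\[
P\Big(\rank DY_t\ge j,\ \ \sup_{s\le t}|Y_s-x|<r\Big)>0 .
\]
This integer is nondecreasing in $r$. So it has a constant value $k=k(x)$ for $0<r\le r_0$. For each large $l$, choose $s_l\in(0,1/l]$ such that
\[
\Omega_l=\Big\{\rank DY_{s_l}\ge k,\ \ \sup_{s\le s_l}|Y_s-x|<1/l\Big\}
\]
has positive probability. These events may be very unlikely, but conditioning on them does not change the limit law. Indeed, the Markov property and (3.1) give, for $t>0$ and Borel $A$,
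\[
P(Y_t\in A\mid\Omega_l)=\E\big[Q_{t-s_l}(Y_{s_l},A)\mid\Omega_l\big]\longrightarrow Q_t(x,A).\tag{3.2}
\]
By (1.2) and Lemma 2.3, $\rank DY_t\ge k$ a.s.\ on $\Omega_l$ when $s_l<t$. Therefore
\[
P\big(Y_t\in A,\ \rank DY_t\ge k(x)\big)=0\quad\Longrightarrow\quad Q_t(x,A)=0 .\tag{3.3}
\]

For $t\le r_0$, apply Theorem 2.2 with $F=Y_t$ and $\Lambda=r_0-\sup_{s\le t}|Y_s-x|$. It gives a $k$-rectifiable set $Z_t$ such that $Y_t\in Z_t$ a.s.\ on $\Omega_l\cap\{\Lambda>0\}$ for large $l$. The Markov property at $s_l$ and Doob's inequality give $P(\Lambda\le0\mid\Omega_l)\le Ct$ for large $l$, with $C$ independent of $t$ and $l$. By (3.2),
\[
Q_t(x,Z_t)\ge1-Ct,\qquad0<t\le r_0 .\tag{3.4}
\]

(c) \emph{The cone $T_xK$ is a subspace of dimension $k(x)$.} By Lemma 2.1(ii), there are $k$-thick points of $K$ within $1/l$ of $x$. The paratingent cone at a $k$-thick point contains a $k$-dimensional subspace. Passing to a limit, so does $T_xK$.

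Suppose that $T_xK$ contains linearly independent unit vectors $v_0,\dots,v_k$. By compactness there is $c>0$ such that every $k$-dimensional subspace is at distance greater than $c$ from one of them. Put $\ep=1/(4k+4)$. By (1.3) and (3.4), we can fix $t>0$ so small that $Q_t(x,Z_t)>1-\ep$ and, for all $y\ne z$,
\[
P\big(|Y_t(y)-Y_t(z)-(y-z)|>c|y-z|\big)<\ep .\tag{3.5}
\]
By inner regularity, there are finitely many disjoint compact sets, each contained in a $k$-dimensional $C^1$ submanifold, whose union $C_0$ satisfies $Q_t(x,C_0)>1-\ep$. For $y\in C_0$, let $\tau(y)$ be the tangent space at $y$ of the corresponding submanifold.

Fix $i$, and write $v_i=\lim(y_l-z_l)/|y_l-z_l|$ with $y_l,z_l\in K$ tending to $x$. By (3.1), both $Q_t(y_l,C_0)$ and $Q_t(z_l,C_0)$ exceed $1-\ep$ for large $l$. Together with (3.5), this shows that with probability at least $1-3\ep$ there are infinitely many $l$ for which
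\[
Y_t(y_l)\in C_0,\quad Y_t(z_l)\in C_0,\quad
\left|\frac{Y_t(y_l)-Y_t(z_l)}{|y_l-z_l|}-\frac{y_l-z_l}{|y_l-z_l|}\right|\le c .
\]
Both points tend to $Y_t(x)$, so along these $l$ they eventually lie in the same compact piece. Every limit of the first quotient along these $l$ then belongs to $\tau(Y_t(x))$. Thus, with probability at least $1-3\ep$,
\[
Y_t(x)\in C_0\quad\mbox{and}\quad\dist\big(v_i,\tau(Y_t(x))\big)\le c .
\]
Since $3(k+1)\ep<1$, this holds for all $i$ at once with positive probability. That contradicts the choice of $c$, and (i) is proved.

\medskip
(d) \emph{Local structure of $K$.} Let $y\in K$, and let $\pi$ be the orthogonal projection onto $T_yK$. By the definition of this cone, there is an open ball $B$ around $y$ such that
\[
|({\rm Id}-\pi)(z-z')|\le|\pi(z-z')|,\qquad z,z'\in K\cap B .\tag{3.6}
\]
So $K\cap B$ is a Lipschitz graph over a subset of $T_yK$. It follows that the set $\{y\in K:k(y)<j\}$ is $\Hm^j$-null for every $j$.

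Suppose in addition that $y$ is $k(y)$-thick, and let $f$ be a map as in the definition. The range of $Df(0)$ is $T_yK$. By Brouwer's theorem, $\pi(K\cap B)$ contains a neighbourhood of $\pi(y)$. Hence, near $y$, the set $K$ is the graph of a Lipschitz function $h$ on an open set. At each point of this graph the paratingent cone is a subspace, by (i). The map $\pi$ sends it onto $T_yK$, and does so injectively by (3.6). This says that $h$ is strictly differentiable at every point, so $h$ is $C^1$. We have shown that
\[
y\mbox{ is $k(y)$-thick}\quad\Longrightarrow\quad y\in K^\circ .\tag{3.7}
\]

(e) \emph{Proof of (ii) and (iii).} The set $K_j=\{y\in K:\dim T_yK\ge j\}$ is closed. For $x\in K_j$, Lemma 2.1(i) and (3.3) show that $Q_t(x,\cdot)$ vanishes on $\Hm^j$-null sets. By (d), it follows that $Q_t(x,K_j)=1$.

Let $A\subset K_j\setminus K_{j+1}$ be a Borel set which is either $\Hm^j$-null or disjoint from $K^\circ$. By Lemma 2.1, (3.7) and (3.3), we have $Q_t(x,A)=0$ for all $x\in K_j$ and $t>0$. For arbitrary $x\in K$ and $0<s<t$, the Markov property now gives
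\[
Q_t(x,A)\le P(Y_s\notin K_j,\ Y_t\in K_j)=Q_t(x,K_j)-Q_s(x,K_j).
\]
The right side tends to $0$ as $s\uparrow t$, by (3.1). This proves (iii). Finally $Y_t(x)\in K^\circ$ a.s.\ and $Y_t(x)\to x$ as $t\downarrow0$, which gives (ii). \done

{\bf Remark 3.2.} One cannot conclude that $K=K^\circ$. The equation $dX=dt+X\,dW$ is strong Feller on the viable set $[0,\infty)$.

\section*{\large\bf 4. Smallest viable sets and invariant measures}

In this section we assume (A1) and (A2). We first express the waiting times and the marks through Gaussian variables, so that Section 2 applies to them as well.

Let $\varphi$ be the standard normal distribution function. The \emph{diffusion step} of index $j\ge1$ is the random map $x\mapsto V_1$, where
\[
dV=\lambda^2b_0(V)ds+\lambda\sigma(V)dW,\qquad V_0=x,\qquad\lambda=j\varphi(\xi),
\]
and $\xi$ is a standard normal variable independent of $W$. Given $\lambda$, the law of $V_1$ is $Q_{\lambda^2}(x,\cdot)$. The \emph{jump step} of index $i$ is the map $J_e$, where $e$ is uniform on $E_i$ and is obtained by applying $\varphi$ to independent normal variables.

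A \emph{word} $w$ is a finite list of steps that begins and ends with a diffusion step and has no two consecutive jump steps. Let $G_w$ be the composition of these steps, taken with independent noises. There are countably many words, and a concatenation of words is a word. We need three properties.

First, $G_w$ satisfies the bounds (1.2), by Lemma 1.3, (A2) and independence.

Second, $G_w(x)\in\D^{1,p}$ for all $p<\infty$. For smooth coefficients, the linearized equations bound its norm in terms of $w$, $x$, $p$ and the Lipschitz and growth constants alone. The general case follows by mollification and [17, Lemma 1.5.3].

Third, decomposing according to the number of jumps gives
\[
U=\sum_{q\ge0}(RJ)^qR,\qquad R=\int_0^\infty e^{-(1+n(E))t}Q_t\,dt,\qquad Jf=\int_Ef\circ J_e\,n(de).
\]
The duration of a string of diffusion steps has a density, and the durations of single steps cover $(0,\infty)$. Hence, for Borel $A$,
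\[
U(x,A)=0\quad\Longleftrightarrow\quad P(G_w(x)\in A)=0\ \mbox{ for every word }w.\tag{4.1}
\]

Let $r(x)$ be the largest $k$ such that $P(\rank DG_w(x)=k)>0$ for some word $w$. By Lemma 2.1(i) and (4.1),
\[
U(x,\cdot)\mbox{ is not concentrated on any $\Hm^k$-null set if }k\le r(x).\tag{4.2}
\]

{\bf Lemma 4.1.} Let $x\in\R^m$ and $k=r(x)$. There is a $k$-rectifiable set $Z$ such that, for every Borel set $A$ with $\Hm^k(A)=0$,
\[
U\big(x,\{y:\ U(y,Z\setminus A)=1\}\big)>0 .
\]

{\bf Proof:} Apply Theorem 2.2 with $\Lambda=1$ to each $G_w(x)$, and let $Z$ be the union of the resulting sets. Fix a word $w$ for which $\Omega'=\{\rank DG_w(x)=k\}$ has positive probability. Let $w'$ be any word, taken with independent noise. By Lemma 2.3 and the maximality of $k$, the derivative of $G_{w'}(G_w(x))$ has rank $k$ a.s.\ on $\Omega'$. So this point lies in $Z$ a.s.\ on $\Omega'$, and it lies outside $A$ by Lemma 2.1(i).

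By Fubini's theorem and (4.1), the point $y=G_w(x)$ satisfies $U(y,Z\setminus A)=1$ a.s.\ on $\Omega'$. One more use of (4.1) finishes the proof. \done

{\bf Theorem 4.2.} Assume (A1) and (A2). Let $K$ be a viable Borel set, and let $\kappa$ be the integer $\min_{x\in K}r(x)$.

(i) The least Hausdorff dimension of a viable Borel subset of $K$ is attained and equals $\kappa$. For some $y\in K$, the measure $U(y,\cdot)$ is concentrated on a $\kappa$-rectifiable set. For no $x\in K$ is $U(x,\cdot)$ concentrated on an $\Hm^\kappa$-null set.

(ii) Every invariant probability $\mu$ with $\mu(K)=1$ vanishes on $\Hm^\kappa$-null sets. For $\mu$-almost every $x$, the measure $U(x,\cdot)$ is concentrated on an $r(x)$-rectifiable set, and on no $\Hm^{r(x)}$-null set.

(iii) If $\mu$ is irreducible on $K$, then it is concentrated on a $\kappa$-rectifiable set and has a density with respect to $\Hm^\kappa$ on that set.

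\medskip
{\bf Proof:} (i) The last assertion is (4.2). It shows that every viable Borel subset of $K$ has positive $\Hm^\kappa$-measure, and so has dimension at least $\kappa$.

Choose $x\in K$ with $r(x)=\kappa$, and take $Z$ from Lemma 4.1. Put $u=U(\cdot,\R^m\setminus Z)$ and $M=\{y\in K:u(y)=0\}$. Since $U(x,K)=1$, the lemma shows that $M$ is nonempty. This proves the second assertion.

The function $u$ is $1$-excessive, so $e^{-t}u(X_t)$ is a nonnegative, right-continuous supermartingale [3, Chapter II]. If it starts at zero, it stays at zero. Hence $M$ is viable.

Suppose that the dimension of $M$ exceeds $\kappa$. By Frostman's lemma [14], $M$ carries a probability $\nu$ with $\iint|y-z|^{-s}\nu(dy)\nu(dz)<\infty$ for some $s>\kappa$. Let $G$ be a diffusion step. By (1.2), the image of $\nu$ under $G$ almost surely has finite $s$-energy. By (4.1) and Fubini's theorem, it is almost surely concentrated on $Z$. This is impossible, because $Z$ has dimension at most $\kappa$.

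\medskip
(ii) Call a universally measurable set $B$ \emph{absorbing} if $U(x,B)=1$ for all $x\in B$. For such a set, the identity $\mu U(B)=\mu(B)$ gives
\[
U(x,B)=0\quad\mbox{for $\mu$-almost every }x\notin B .\tag{4.3}
\]
The kernels $U$ and $U^2=\int_0^\infty te^{-t}P_t\,dt$ have the same null sets. So $B_A=\{y:U(y,A)=0\}$ is absorbing for every Borel set $A$.

Let $\Hm^\kappa(A)=0$. Lemma 4.1 gives $U(x,B_A)>0$ for all $x\in K$. By (4.3), $\mu(B_A)=1$, and therefore $\mu(A)=\mu U(A)=0$.

Next let $B_k$ be the set of $y$ such that $U(y,\cdot)$ is concentrated on some $k$-rectifiable set. Then
\[
\emptyset=:B_{-1}\subset B_0\subset\dots\subset B_m=\R^m .
\]
Each $B_k$ is analytic, since it is defined by the existence of a sequence of rotated $C^1$ graphs whose union has full measure. It is absorbing, since it is a union of sets of the form $B_A$. By (4.3), $\mu$-almost every $x\in B_k\setminus B_{k-1}$ satisfies $U(x,B_{k-1})=0$. But $U(x,B_{r(x)})>0$ by Lemma 4.1. Hence $r(x)\ge k$, and so $x\in B_{r(x)}$. The remaining assertion is (4.2).

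\medskip
(iii) Take $Z$ and $y\in M$ as in (i). Since $\mu\ll U(y,\cdot)$, we have $\mu(Z)=1$. The measure $\Hm^\kappa$ is $\sigma$-finite on $Z$, so (ii) and the Radon--Nikodym theorem give the density. \done

{\bf Remark 4.3.} Taking $K=\R^m$ gives an alternative in the spirit of H\"ormander's theorem, with no brackets. Under (A1) and (A2), either some solution spends almost all its time on countably many $C^1$ hypersurfaces, or $U(x,\cdot)$ has a nonzero absolutely continuous part for every $x$. In the second case every invariant probability has a density.

\medskip
For diffusions that converge to equilibrium, $\kappa$ can be read from the ordinary Malliavin matrix.

\medskip
{\bf Theorem 4.4.} Let $b,\sigma$ be Lipschitz and $\gamma=0$. Let $K$ be a viable Borel set, and suppose that $P_t(x,\cdot)\to\mu$ in total variation for every $x\in K$. Then $\mu$ has a density with respect to $\Hm^\kappa$ on a $\kappa$-rectifiable set, and for every $x\in K$,
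\[
\rank DX_t(x)\le\kappa\ \mbox{ a.s.\ for each }t,\qquad\lim_{t\to\infty}P\big(\rank DX_t(x)=\kappa\big)=1 .
\]
In particular, $\mu$ has a Lebesgue density on $\R^m$ if and only if the Malliavin matrix of $X_t(x)$ is invertible with positive probability for some $t>0$ and $x\in K$.

\medskip
{\bf Proof:} The limit $\mu$ is invariant and irreducible on $K$, so Theorem 4.2(iii) applies. Let $Z^*$ be a $\kappa$-rectifiable set that carries $\mu$.

Fix $x\in K$. By Lemma 2.3, the rank of $DX_t(x)$ does not decrease with $t$, so it suffices to consider integer times. Put $R_l=\rank DX_l(x)$, and let $k$ be the largest value that some $R_l$ takes with positive probability. Then $P(R_l=k)\ge c>0$ for all large $l$.

Theorem 2.2, applied for each $l$, gives one $k$-rectifiable set $Z$ with $P_l(x,Z)\ge c$ for all large $l$. Hence $\mu(Z)>0$, which forces $k\ge\kappa$. If $k>\kappa$, then Lemma 2.1(i) gives $P_l(x,Z^*)\le1-c$ for large $l$, contradicting $\mu(Z^*)=1$. So $k=\kappa$.

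Let $\Omega'$ be the event that $R_l=\kappa$ for some $l$, and put $h(x)=P(\Omega')$. We have shown that $h>0$ on $K$. The function $h$ is Borel, because $x\mapsto DX_l(x)$ is weakly continuous in $L^2$. Differentiating only with respect to the noise after time $l$ gives
\[
P(\Omega'\mid W_s,\ s\le l)\ge h(X_l(x)).
\]
By L\'evy's zero--one law, $h(X_l(x))\to0$ a.s.\ outside $\Omega'$. Therefore, for each $\ep>0$,
\[
1-P(\Omega')\le\lim_{l\to\infty}P_l(x,\{h<\ep\})=\mu(h<\ep).
\]
Letting $\ep\downarrow0$ gives $P(\Omega')=1$. \done

\section*{\large\bf 5. The sphere $S^2$ and two examples}

Zhu [23, Corollary 3.1] gives explicit conditions for $S^2\subset\R^3$ to be viable. Theorem 4.2 describes what can then happen inside the sphere. The two cases below are $\kappa\le1$ and $\kappa=2$.

\medskip
{\bf Corollary 5.1.} Assume (A1) and (A2), and let $S^2$ be viable. Exactly one of the following holds.

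(i) Some solution started on $S^2$ spends almost all its time on a fixed countable union of $C^1$ curves.

(ii) For every $x\in S^2$, the measure $U(x,\cdot)$ has a nonzero part that is absolutely continuous with respect to area, and every invariant probability on $S^2$ has a density.

\medskip
Examples 3.3 and 3.5 of [23] belong to case (i), since their solutions stay on circles. The first example below concerns the regularity of the coefficients.

\medskip
{\bf Example 5.2.} Let $f,\chi\in C_c^\infty(\R)$ be nonzero functions with disjoint supports, and let $w$ be continuous with compact support. Consider the triangular system
\begin{align*}
dX^1&=-X^1dt+dW^1,\\
dX^2&=-f(X^1)^2\tanh(X^2)\,dt+f(X^1)\,dW^2,\\
dX^3&=w(X^2)\Big[\Big(\tfrac12\chi''(X^1)-X^1\chi'(X^1)\Big)dt+\chi'(X^1)\,dW^1\Big].
\end{align*}
The coordinate $X^2$ is frozen while $X^1$ is near the support of $\chi$. Hence the graph $K=\{x_3=\chi(x_1)w(x_2)\}$ is viable. Let $\mu$ be the lift to $K$ of the probability with density proportional to $e^{-x_1^2}\cosh^{-2}x_2$. It is invariant. It is irreducible on $K$ because, given $X^1$, the process $X^2$ is a time change of a diffusion with positive transition densities.

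Suppose that $w$ is Lipschitz but not $C^1$ on any subinterval of $[0,1]$. Then (A1) holds and $K^\circ$ is not dense in $K$. So irreducibility cannot replace the strong Feller property in Theorem 3.1.

Suppose instead that $w$ is H\"older of every order below $H$, and agrees on $[0,1]$ with a typical path of fractional Brownian motion of index $H\in(0,1)$. The lift of Lebesgue measure to the graph of such a path has finite $s$-energy for all $s<2-H$. Thus $\mu$ is singular in $\R^3$, and a nonzero part of it vanishes on all $2$-rectifiable sets. So Theorem 4.2(iii) fails for H\"older coefficients of any order below one.

\medskip
The second example shows that fractals do occur in transient behaviour, even with smooth coefficients.

\medskip
{\bf Example 5.3.} For $j\ge j_0$, put $t_j=1-1/j$. Let $\phi_j$ be a smooth probability density supported in $I_j=[t_j,t_j+j^{-20}]$. Let $\psi_j:\R\to[0,1]$ be smooth with period $j^{-4}$. In each period, let it equal $0$ on one interval and $1$ on another, both of length $(\frac12-j^{-2})j^{-4}$. We can arrange that each derivative of $\phi_j$ and $\psi_j$ grows polynomially in $j$. For $q\in\{2,3\}$, the function
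\[
g(x_1,x_2)=\sum_{j\ge j_0}q^{-j}\phi_j(x_1)\psi_j(x_2)
\]
is then smooth, with all derivatives bounded. Consider
\[
dX^1=dt,\qquad dX^2=dW,\qquad dX^3=g(X^1,X^2)\,dt,\qquad X_0=0 .
\]

Given the path up to $t_{j-1}$, the density of $W_{t_j}$ modulo $j^{-4}$ is within a factor $1+O(j^{-2})$ of the uniform density. So, with probability $1-O(j^{-2})$, the path stays in one of the flat intervals of $\psi_j$ throughout $I_j$. For large $j_0$, the event $A$ that this happens for every $j\ge j_0$ has positive probability. On $A$, for $t\ge2$,
\[
X^3_t=\sum_{j\ge j_0}q^{-j}a_j,\qquad a_j=\psi_j(W_{t_j})\in\{0,1\},\qquad DX^3_t=0 .
\]
Successive conditioning gives, for prescribed digits $c_j\in\{0,1\}$ and any interval $I$,
\[
P(a_j=c_j\mbox{ for }j_0\le j\le l,\ \ W_t\in I)\le C\,2^{-l}|I| .
\]
If $q=2$, the law of $(X_t^2,X_t^3)$ on $A$ has a density in the plane, although the Malliavin matrix has rank one there. If $q=3$, this law has dimension $1+\log2/\log3$. So Theorem 2.2 does not extend to ranks below the maximal one.

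Finally take $q=3$, and add jumps to the origin at rate one. This is an equation of the form (1.1) that satisfies (A1), with $J_e\equiv0$. Its invariant law is $\int_0^\infty e^{-t}Q_t(0,\cdot)\,dt$. This law is irreducible on $\R^3$ and has a part of dimension $2+\log2/\log3$. Hence Theorem 4.2(iii) fails without the lower bound on the jump maps in (A2).

\end{document}
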